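# Cross-Entropy Induces Local Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much next-token cross-entropy is lost when the context must pass through $k$ coordinates? For bounded logits and linear encoders, Lee (2026) compared this loss with the low-rank approximation error of a whitened feature-to-logit operator $T$, at a distortion exponential in the logit bound. In this paper, we remove both restrictions. For features with subgaussian tails and bounded marginal densities, the least loss over all encoders is governed by the singular values of $H(z)^{1/2}T$, where $H(z)$ is the softmax curvature in the current context. Up to polylogarithmic factors in width and loss, the distortion is quadratic in the logit scale, and the exponent two is optimal. The dependence on the scale becomes logarithmic when the student has a probability floor and the surrogate may discard tokens at the price of their probability. For arbitrary features and logits bounded by $B$, we also show that the best distortion attainable by a two-sided weighted Frobenius surrogate is exactly $e^{2B}$.

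## 1. Introduction

A language model predicts the next token by applying a linear readout and a softmax to a hidden state of limited width. The width restricts which distributions can be represented exactly [2]. Training, however, only asks for small cross-entropy. Which property of the target distribution determines the cross-entropy attainable at width $k$?

Lee [1] gave a spectral answer. Fix a feature dictionary $\phi$ with second moment $\Sigma$, and let $C\phi$ be the teacher logits. If the student is linear in $\phi$ and all logits are bounded by $B$, its excess risk is comparable to the error of a rank-$k$ approximation of $T=C\Sigma^{1/2}$. The distortion is the softmax condition number $\kappa_B$, which is at least $(1-o(1))e^{2B}\cosh B$ for large vocabularies. The comparison therefore weakens quickly as predictions become confident. It also excludes Gaussian features, and it assumes that the representation is linear. Appendix A reviews other approaches.

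This paper treats unbounded logits and arbitrary measurable encoders. The relevant object is the *local operator*

$$T(z)=H(z)^{1/2}\,T,$$

where $H(z)$ is the softmax Hessian of the teacher at the whitened feature vector $z$. We truncate $T(z)$ separately in each context and average the discarded energy. Under two regularity conditions on the features, this average bounds the optimal cross-entropy from both sides. The exponential distortion is replaced by a quadratic one (Theorem 3.1), at the cost of polylogarithmic factors in width and loss.

Two refinements remove the polynomial dependence on the logit scale as well. Theorem 3.2 does so at fixed width, with a trimmed SVD and a probability floor. Theorem 3.3 does so with the ordinary SVD and the ordinary softmax, when the features contain Gaussian noise and width is measured by the average number of active coordinates.

The passage from a global to a local operator changes what the theory predicts. We give a linear teacher on Gaussian features for which polylogarithmic width suffices for superpolynomially small loss, while every linear encoder of width $n/2$ loses about $\frac12\log n$ nats. Here $n$ is the vocabulary size.

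The regularity conditions do not appear in [1], so the two sets of hypotheses are not nested. We therefore also settle the original setting. Theorem 4.1 lowers the distortion of [1] to $e^{2B}$ with no additional assumption, and shows that this value is optimal. All results concern population risk.

## 2. Mathematical setup

Let $X$ be a random context and $Z=\Sigma^{-1/2}\phi(X)\in\mathbb R^m$ its whitened feature vector. The teacher is the distribution

$$p(z)=\operatorname{softmax}(Tz+b)$$

on $n\ge2$ tokens. Teachers outside this family are covered by Remark D.2. Write $t_1,\dots,t_n$ for the rows of $T$ and define the *logit scale*

$$\beta:=\max_{y,y'}\|t_y-t_{y'}\|.$$

We assume $\beta>0$. If $b=0$ and the logits are bounded by $B$, then $\beta\le2B$.

A *width-$k$ student* is a predictor

$$q(x)=\operatorname{softmax}(Wh(x)+b'),\qquad W\in\mathbb R^{n\times k},\quad b'\in\mathbb R^n,$$

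where the encoder $h$ is any measurable map into $\mathbb R^k$. Its *loss* is its excess cross-entropy $\mathbb E\,\mathrm{KL}(p(Z)\|q(X))$. Let $\mathcal L_k$ be the infimum of the loss over width-$k$ students. A *floored* student predicts $(1-\delta)q+\delta/n$ for some constant $\delta\in[0,1]$. The corresponding infimum is $\mathcal L_k^{\rm fl}\le\mathcal L_k$.

We use two conditions on the features, with $P_S$ denoting orthogonal projection onto $S$.

- **(A1)** $\mathbb E e^{\langle v,Z\rangle}\le 2e^{K^2\|v\|^2/2}$ for every $v\in\mathbb R^m$.
- **(A2)** For every $j\geq1$ and every $j$-dimensional subspace $S$, the vector $P_SZ$ has a density on $S$ bounded by $\sigma^{-j}$.

Increasing $K$ if needed, set $\alpha:=K/\sigma\ge1$. Both conditions hold with dimension-free constants for:

- standard Gaussian features;
- centered independent subgaussian features with bounded densities [9], including the uniform law on a cube;
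- subgaussian isotropic log-concave features [10];
- $Z=U+\sigma\xi$, where $U$ satisfies (A1) and $\xi$ is an independent standard Gaussian vector.

In the last example, $U$ may be discrete or clustered.

Let $H(z)=\operatorname{Diag}(p(z))-p(z)p(z)^\top$ and $T(z)=H(z)^{1/2}T$, with singular values $s_1(T(z))\ge s_2(T(z))\ge\cdots$. For $J\subseteq[n]$, define

$$\tau_k(z;J):=\min_{\mathcal A}\sum_{y\in J}p_y(z)\operatorname{dist}(t_y,\mathcal A)^2,$$

where $\mathcal A$ ranges over affine subspaces of dimension at most $k$. This weighted principal component problem is solved by one SVD. Since $T(z)^\top T(z)$ is the covariance of the rows under $p(z)$,

$$\tau_k(z):=\tau_k(z;[n])=\sum_{i>k}s_i(T(z))^2.$$

The *trimmed* error may discard tokens, paying their probability:

$$e_k(z):=\min_{J\subseteq[n]}\Big\{\sum_{y\notin J}p_y(z)+\sigma^2\tau_k(z;J)\Big\}
=\min_{\mathcal A}\sum_y p_y(z)\min\{1,\sigma^2\operatorname{dist}(t_y,\mathcal A)^2\}.$$

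Our two surrogates are

$$\mathcal S_k:=\mathbb E\,\tau_k(Z),\qquad \mathcal E_k:=\mathbb E\,e_k(Z).$$

An invertible change of dictionary rotates $Z$ and the rows of $T$ by the same orthogonal matrix [1, Theorem 3.3]. Both surrogates are therefore basis invariant.

Finally, $\lesssim$ hides absolute constants and logarithms are natural. For $k\ge1$ and $0<\varepsilon\le\frac12$, put

$$L:=\log\frac{n(2+K\beta)}{\varepsilon},\qquad k':=\lceil c_0kL\rceil,\qquad k'':=\lceil c_0\alpha^2kL^2\rceil,$$

where $c_0$ is a sufficiently large absolute constant.

## 3. Final-layer spectral theory for arbitrary encoders

**Theorem 3.1 (Local spectral reduction).** *Assume (A1) and (A2). For every $T$, $b$, $k\ge1$ and $0<\varepsilon\le\frac12$,*

$$\mathcal S_{k'}\lesssim(\sigma^{-2}+\beta^2)(\mathcal L_k+\varepsilon),
\qquad
\mathcal L_{k''}\lesssim K^2L\,\mathcal S_k+\varepsilon.$$

The first inequality applies to every network with a width-$k$ softmax head, whatever its depth and however large its logits. The second constructs a student from the local spectra. Neither depends on the dictionary size $m$. The tolerance $\varepsilon$ enters the widths and factors only through its logarithm, so it may be taken as small as the loss of interest.

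For logits bounded by $B$ and constant $K,\sigma$, the product of the two factors is $O((1+B^2)L)$. Proposition 4.3 shows that the square cannot be avoided for this surrogate. It arises because the surrogate charges a distant token its full squared distance. Trimming removes that charge.

**Theorem 3.2 (Scale-free reduction).** *Under the same assumptions,*

$$\mathcal E_{k'}\lesssim\mathcal L_k^{\rm fl}+\varepsilon\le\mathcal L_k+\varepsilon,
\qquad
\mathcal L^{\rm fl}_{k''}\lesssim\alpha^2L\,\mathcal E_k+\varepsilon.$$

*If $\|TZ+b\|_\infty\le B$ almost surely, the floor can be omitted:*

$$\mathcal L_{k''}\lesssim(B+\alpha^2L)\,\mathcal E_k+\varepsilon.$$

In the first display, the logit scale appears only inside $L$. The trimmed error also joins two familiar descriptions of an easy prediction problem. When the rows of $T$ are close together, $e_k$ is a singular-value tail. When they are far apart and in general position, it is the probability outside the $k+1$ most likely tokens. Proofs of both theorems are in Appendices C and D.

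The next result needs neither trimming nor a floor. It charges a price $\lambda$ for each nonzero coordinate of the code. Let $\mathcal P_\lambda$ be the infimum of

$$\mathbb E\,\mathrm{KL}(p(Z)\|q(X))+\lambda\,\mathbb E\|h(X)\|_0$$

over width-$n$ students, and let

$$\mathcal Q_\lambda:=\mathbb E\sum_i\min\{\sigma^2s_i(T(Z))^2,\lambda\}.$$

**Theorem 3.3 (Scale-free reduction with priced width).** *Suppose that $Z=U+\sigma\xi$ satisfies (A1), where $\xi$ is standard Gaussian and independent of $U$. For $0<\lambda\le\frac12$, with $L$ evaluated at $\varepsilon=\lambda$,*

$$\frac{\mathcal Q_\lambda+\lambda}{L}\lesssim\mathcal P_\lambda+\lambda\lesssim\alpha^2L^2(\mathcal Q_\lambda+\lambda).$$

Appendix E contains the proof. The quantity $\mathcal Q_\lambda$ describes a simple allocation: in each context, pay for the singular directions whose energy exceeds the price and lose the others.

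All of our upper bounds use the same kind of readout.

**Corollary 3.4 (A random sketch of $T$ is nearly optimal).** *Assume (A1) and (A2). For some $r\lesssim\alpha^2kL^3$, let $\Omega\in\mathbb R^{m\times r}$ have independent standard Gaussian entries. There is a floored student with readout $W=T\Omega$ and bias $b$ whose loss, averaged over $\Omega$, is $\lesssim\alpha^2L(\mathcal L_k+\varepsilon)$.*

This readout singles out no feature directions. The encoder reuses the same coordinates for different directions in different contexts.

## 4. Limits of global operators and sharpness

We first return to the hypotheses of [1]. The dictionary is arbitrary with $\Sigma\succ0$. The teacher logits $\eta_*(x)$ need not be linear, but they sum to zero and satisfy $\|\eta_*(x)\|_\infty\le B$. A matrix $M$ is *admissible* if the logits $M\phi(x)$ obey the same two constraints. Write $\mathcal R(M)-\mathcal R_*$ for its excess cross-entropy.

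Weight each context by its inverse partition function,

$$w(x):=\Big(\sum_ye^{\eta_*(x)_y}\Big)^{-1},\qquad\Sigma_w:=\mathbb E[w\,\phi\phi^\top].$$

Let $C_w$ minimize $\mathbb E[w\|\eta_*-C_w\phi\|^2]$, and let $\delta_w$ be the minimum.

**Theorem 4.1 (Optimal bounded-logit reduction).** *Put $\mathcal F(M):=\delta_w+\|(C_w-M)\Sigma_w^{1/2}\|_{\rm F}^2$. Every admissible $M$ satisfies*

$$\frac{e^{-B}}2\,\mathcal F(M)\le\mathcal R(M)-\mathcal R_*\le\frac{e^{B}}2\,\mathcal F(M).$$

*Conversely, for every $0<B'<B$ there is a teacher $\eta_*=C\phi$ with $n=4$ and $m=2$ with the following property. For any matrices $A_1,A_2$, every two-sided comparison of the excess risk with $\|A_1(C-M)A_2\|_{\rm F}^2$ over admissible $M$ has distortion at least $e^{2B'}$.*

The proof is in Appendix F. As in [1], the surrogate is minimized over rank-$k$ matrices by a truncated SVD, now of $C_w\Sigma_w^{1/2}$. The converse shows that no choice of token and feature metrics avoids exponential distortion for arbitrary dictionaries.

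The remaining statements, proved in Appendix G, delimit the local theory.

**Proposition 4.2 (Linear encoders can be far from optimal).** *Let $Z\sim N(0,I_n)$, $T=n^3I_n$ and $b=0$. As $n\to\infty$, we have $\mathcal L_r\lesssim n^{-\log n}$ for some $r\lesssim\log^5n$. Every student with a linear encoder of width at most $n/2$ has loss at least $(\frac12-o(1))\log n$.*

Thus the upper bounds of Section 3 cannot be attained by linear encoders.

**Proposition 4.3 (Sharpness of the local reduction).**

*(a) For every $\gamma\ge1$ and all large $n$, there is an instance with absolute constants $K,\sigma$ and $\beta=\sqrt2\gamma$ in which $\mathcal L_1\le\log(4\gamma)$ and $\mathcal S_j\ge\gamma^2/2$ for all $j\le\sqrt n$.*

*(b) For all $B\geq1$ and $d\ge2$, there is an instance satisfying (A1) with $K=\sqrt2$, $n=2d$ and $\beta\lesssim B$ in which $\mathcal L_1\lesssim e^{-2B}$ and $\mathcal S_j\ge\frac18$ for all $j\le d/2-1$.*

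By (a), the factor $\beta^2$ in Theorem 3.1 is optimal up to a logarithm. By (b), it would have to be exponential if (A2) were dropped.

## 5. Conclusion

For regular feature laws, the cross-entropy cost of a softmax bottleneck is a low-rank approximation error computed one context at a time. The operator is that of [1], weighted by the curvature of the current prediction. This description covers arbitrary encoders and unbounded logits, and in its trimmed and priced forms it depends only polylogarithmically on the logit scale. For unrestricted feature laws, the best distortion of a two-sided weighted Frobenius surrogate is $e^{2B}$.

We do not know whether the logarithmic factors in the width are necessary, or whether the floor in Theorem 3.2 can be removed for unbounded teachers. Whether training finds encoders as efficient as those constructed here is also open.

## Impact Statement

This work is mathematical and concerns the capacity of softmax output layers. It may inform the study of model compression and interpretability. We foresee no direct societal effects.

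## References

[1] S. H. Lee. Cross-entropy induces linear representations. *ICML Workshop on Connecting Low-rank Representations in AI*, 2026.

[2] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

[3] N. Golowich, A. Liu, and A. Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966, 2025.

[4] N. Godey and Y. Artzi. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145, 2026.

[5] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 2022.

[6] R. Baptista, Y. Marzouk, and O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: An information theoretic perspective. arXiv:2207.08670, 2022.

[7] M. T. C. Li, T. Cui, F. Li, Y. Marzouk, and O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036, 2024.

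[8] A. Abbasi, C. Thrash, H. Qin, H. Pirsiavash, and S. Kolouri. IO-SVD: Input-output whitened SVD for adaptive-rank LLM compression. arXiv:2605.15626, 2026.

[9] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

[10] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025.

[11] Y. Zhao, T. Behnia, V. Vakilian, and C. Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. *COLM*, 2024.

[12] N. Kambhatla and T. K. Leen. Dimension reduction by local principal component analysis. *Neural Computation*, 1997.

[13] A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

[14] D. Hsu, S. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.

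[15] N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

[16] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[17] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[18] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] S. Artstein-Avidan, B. Klartag, C. Schütt, and E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2012.

[21] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

[22] Y. Yang and A. R. Barron. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 1998.

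## A. Extended related work

**Spectral reductions of cross-entropy.** The closest predecessor is [1], from which we take the question, the whitened operator and its basis invariance. Golowich et al. [3] bound the KL error of a low-rank logit matrix by its squared Frobenius error. Their bound needs no restriction on the logits, but it is one-sided.

**The softmax bottleneck.** Yang et al. [2] obstruct exact representation by a rank argument. Godey and Artzi [4] observe that width two already suffices to match the top-token probability. Zhao et al. [11] study the sparse and low-rank structure of logits under unconstrained context embeddings. Our results quantify the loss between exact representation and top-token prediction.

**Averaged Fisher information.** Certified dimension reduction [5–7] controls the KL error of a linear projection through averaged gradient matrices. Curvature-weighted compression, such as [8], uses a related average within a second-order expansion. These methods average and then truncate. We truncate and then average, which is the order appropriate to nonlinear encoders.

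**Local structure and superposition.** Local principal components [12] and local gradient outer products [13] are established tools for nonlinear dimension reduction. Random output codes exploit sparse labels in [14], and superposition [15] describes the reuse of coordinates by sparse features. Corollary 3.4 extends this kind of reuse to predictions that are locally low-rank without being sparse.

**Sources of the techniques.** Lemma B.2 is a continuous version of the density-restoring partition of [16], with slabs in place of fixed coordinates. Lemma B.3 rests on column subset selection [17]. The splitting of the Gaussian matrix in Lemma B.4 follows the analysis of randomized range finders [18]. Appendix E combines the inverse logarithmic Sobolev inequality [20] with a standard mixture-coding argument. The relation used there between information and a Fisher log-determinant is classical in its asymptotic form [21].

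**Position of this work.** To our knowledge, these are the first two-sided spectral bounds on the cross-entropy of a softmax bottleneck that allow arbitrary encoders and readouts without an exponential dependence on the logit scale.

## B. Preliminary lemmas

Write $d_H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. We use the standard bounds $d_H^2(p,q)\le\mathrm{KL}(p\|q)$ and $d_H^2(p,q)\le\|p-q\|_1$. If $q_y\propto p_ye^{\Delta_y}$, then

$$\mathrm{KL}(p\|q)=\log\sum_yp_ye^{\Delta_y}-\sum_yp_y\Delta_y\le\sum_yp_y(e^{\Delta_y}-1-\Delta_y).\tag{1}$$

Let $\mu$ be the law of $Z$. We write $\mathbb P_D$ and $\mathbb E_D$ for conditioning on $Z\in D$.

### B.1. Counting the outputs of a student

**Lemma B.1 (Rounded outputs).** *Fix $W\in\mathbb R^{n\times k}$, $b'$, and an integer $Q\ge1$. As $h$ ranges over $\mathbb R^k$ and $q=\operatorname{softmax}(Wh+b')$, the vector $(\lfloor Qq_y\rfloor)_y$ takes at most $(nQ+1)^{k+1}$ values.*

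*Proof.* The vector $\log q$ lies in the affine space $b'+\operatorname{range}(W)+\mathbb R\mathbf 1$, of dimension at most $k+1$. The rounded vector is determined by which of the $nQ$ inequalities $\log q_y\ge\log(j/Q)$ hold, for $y\in[n]$ and $j\in[Q]$. By the usual count for hyperplane arrangements, there are at most $\sum_{i\le k+1}\binom{nQ}{i}\le(nQ+1)^{k+1}$ such patterns. ∎

### B.2. Cells that are spread outside a small subspace

**Lemma B.2 (Partition lemma).** *Assume (A2). Let $A_1,\dots,A_N$ be disjoint Borel sets, let $0<\eta<1$, and set $R=\log(N/\eta)$ and $\rho=\sigma/12$. There are finitely many disjoint Borel cells $D$, each contained in some $A_i$, and subspaces $S_D$ such that:*

1. *the cells cover $\bigcup_iA_i$ up to $\mu$-measure $\eta$;*
2. *$\dim S_D\le R$ and $\mu(D)\ge e^{-2R}$;*
3. *for all $a\in\mathbb R^m$ and $c\in\mathbb R$,*

$$\mathbb P_D\big(|\langle a,Z\rangle-c|\ge\rho\operatorname{dist}(a,S_D)\big)\ge\tfrac12.\tag{2}$$

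*Proof.* We show that every Borel set $A$ with $\mu(A)>e^{-R}$ contains a cell satisfying items 2 and 3.

Start from $D_0=A$ and $S_0=\{0\}$. Suppose that (2) fails for $(D_{j-1},S_{j-1})$ at some $(a_j,c_j)$. Then $a_j\notin S_{j-1}$. Put

$$D_j=D_{j-1}\cap\{z:|\langle a_j,z\rangle-c_j|<\rho\operatorname{dist}(a_j,S_{j-1})\},\qquad S_j=S_{j-1}+\mathbb Ra_j.$$

Each step retains at least half of the measure, so $\mu(D_j)\ge2^{-j}e^{-R}$.

The map $z\mapsto(\langle a_i,z\rangle)_{i\le j}$ from $S_j$ to $\mathbb R^j$ has absolute determinant $\prod_i\operatorname{dist}(a_i,S_{i-1})$. The first $j$ slabs therefore confine $P_{S_j}z$ to a parallelepiped of volume $(2\rho)^j$. By (A2), $\mu(D_j)\le6^{-j}$. Hence $3^j\le e^R$, and the process stops at some $j\le R$. The final set is the required cell.

Remove such cells from each $A_i$ until the remainder has measure at most $e^{-R}=\eta/N$. Each cell has measure at least $e^{-2R}$, so this takes finitely many steps. ∎

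### B.3. Affine subspaces through tokens

**Lemma B.3 (Token-spanned approximation).** *For every $z$ and $J\subseteq[n]$, there are a token $y_0$ and a subspace $S_0$ spanned by at most $2k$ vectors $t_y-t_{y_0}$ such that*

$$\sum_{y\in J}p_y(z)\operatorname{dist}(t_y-t_{y_0},S_0)^2\le4\tau_k(z;J).$$

*Proof.* The case $J=\varnothing$ is trivial. Otherwise an optimal affine subspace has the form $\bar t+S$, where $\bar t$ is the weighted mean of the rows in $J$. If $y_0$ is drawn from $p(z)$ conditioned on $J$, the expectation of $\sum_{y\in J}p_y\operatorname{dist}(t_y-t_{y_0},S)^2$ is $2\tau_k(z;J)$. Fix a token $y_0$ for which the sum is at most this value.

The theorem of [17] states that, for $j\ge k$, every matrix has at most $j$ columns whose span approximates it with squared Frobenius error at most $(j+1)/(j+1-k)$ times the optimal rank-$k$ error. Apply it with $j=2k$ to the columns $\sqrt{p_y}(t_y-t_{y_0})$, $y\in J$. This costs a further factor of at most two. ∎

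### B.4. Representing a cell in a random subspace

**Lemma B.4 (Gaussian completion).** *Assume (A1). Let $(D,S_D)$ satisfy items 2 and 3 of Lemma B.2 with $R\ge1$. Let $S$ be a subspace with $\dim S\le R$, and let $\mathcal V$ be a set of at most $2n^2$ vectors. Let $\Omega\in\mathbb R^{m\times r}$ be standard Gaussian, with $r\ge c_1\alpha^2RL$ for a large absolute constant $c_1$.*

*There is a measurable choice of $h_D=h_D(\Omega)\in\mathbb R^r$ such that, with probability at least $1-2e^{-3L}$, the vector $v=\Omega h_D$ satisfies $P_Sv=\mathbb E_DP_SZ$ and, for every $a\in\mathcal V$,*

$$\inf_{z\in D}\langle a,z\rangle\le\langle a,v\rangle\le\sup_{z\in D}\langle a,z\rangle,
\qquad e^{\langle a,v\rangle}\le2\,\mathbb E_De^{\langle a,Z\rangle}.\tag{3}$$

*Proof.* Let $\bar z=\mathbb E_DZ$. Jensen's inequality and (A1) give $e^{\langle u,\bar z\rangle}\le2e^{2R}e^{K^2\|u\|^2/2}$ for every $u$. Taking $u=\bar z/K^2$ yields $\|\bar z\|^2\le6K^2R$.

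Put $E=S_D+S+\mathbb R\bar z$, which has dimension $d\le3R$. Let $h_D$ be the minimum-norm solution of $P_E\Omega h=\bar z$. A $d\times r$ standard Gaussian matrix has smallest singular value at least $\sqrt r-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [19]. Take $t=\sqrt r/4$. For large $c_1$ we have $r\ge16d$ and $r\ge96L$. With probability at least $1-e^{-3L}$, therefore,

$$\|h_D\|^2\le\frac{4\|\bar z\|^2}{r}\le\frac{24K^2R}{r}.$$

The error $g:=v-\bar z$ equals $P_{E^\perp}\Omega h_D$. Conditionally on $P_E\Omega$, it is a centered Gaussian vector with covariance $\|h_D\|^2P_{E^\perp}$. Outside a further event of probability at most $4n^2e^{-6L}\le e^{-3L}$, every $a\in\mathcal V$ satisfies

$$|\langle a,g\rangle|\le\sqrt{12L}\,\|h_D\|\operatorname{dist}(a,E)\le\frac\rho4\operatorname{dist}(a,S_D).$$

The last step holds for large $c_1$.

Fix $a\in\mathcal V$ and let $V=\langle a,Z-\bar z\rangle$. Under $\mathbb P_D$ this variable is centered, so (2) gives

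$$\mathbb E_DV_+=\mathbb E_DV_-=\tfrac12\mathbb E_D|V|\ge\frac\rho4\operatorname{dist}(a,S_D)\ge|\langle a,g\rangle|.$$

This implies the first part of (3). For the second, Jensen's inequality gives $\mathbb E_De^V\ge1$ and

$$e^{\langle a,g\rangle}\le\mathbb E_De^{V_+}\le1+\mathbb E_De^V\le2\,\mathbb E_De^V.$$

Multiply by $e^{\langle a,\bar z\rangle}$. ∎

## C. From small cross-entropy to local low rank

**Proposition C.1 (Lower bound for every student).** *Assume (A2). Every floored width-$k$ student $q$ satisfies*

$$\mathcal E_{k'}\lesssim\mathbb E\,d_H^2(p(Z),q(X))+\varepsilon.$$

*Proof.* We first quantize the student. Apply Lemma B.1 with $Q=\lceil n/\varepsilon\rceil$. Two outputs with the same rounded vector are within $\varepsilon$ in $\ell_1$, and applying the floor does not increase this distance. Hence there are distributions $\bar q_1,\dots,\bar q_N$, with $\log N\lesssim kL$, such that every output is within $\varepsilon$ of one of them in $d_H^2$.

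Let $i(z)$ be the first index minimizing $d_H(p(z),\bar q_i)$. The triangle inequality gives

$$\mathbb E\,d_H^2(p(Z),\bar q_{i(Z)})\le2\,\mathbb E\,d_H^2(p(Z),q(X))+2\varepsilon.\tag{4}$$

Apply Lemma B.2 to the sets $A_i=\{z:i(z)=i\}$ with $\eta=\varepsilon$. For large $c_0$, every subspace $S_D$ has dimension at most $k'$.

We next show that the teacher varies within a cell unless its trimmed error is small. Fix a cell $D\subseteq A_i$ and a point $z$. Write $p=p(z)$, draw $Z'$ from $\mathbb P_D$, and set $\Delta_y=\log(p_y(Z')/p_y)$. Then

$$\Delta_y-\Delta_{y'}=\langle t_y-t_{y'},Z'\rangle-\langle t_y-t_{y'},z\rangle.$$

By (2) and $\rho=\sigma/12$,

$$\mathbb E\min\{1,(\Delta_y-\Delta_{y'})^2\}\ge\frac1{288}\min\{1,\sigma^2\operatorname{dist}(t_y,t_{y'}+S_D)^2\}.$$

Multiply by $p_yp_{y'}$ and sum. Each $t_{y'}+S_D$ is a competitor in the definition of $e_{k'}(z)$, so

$$e_{k'}(z)\le288\,\mathbb E\sum_{y,y'}p_yp_{y'}\min\{1,(\Delta_y-\Delta_{y'})^2\}.$$

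For real $u,u'$ we have

$$\min\{1,(u-u')^2\}\le2\min\{1,u^2\}+2\min\{1,u'^2\},\qquad \min\{1,u^2\}\le7(e^{u/2}-1)^2.$$

Also $\sum_yp_y(e^{\Delta_y/2}-1)^2=d_H^2(p(z),p(Z'))$. It follows that

$$e_{k'}(z)\lesssim\mathbb E\,d_H^2(p(z),p(Z')).$$

Now average over an independent $z\sim\mathbb P_D$. The right side becomes twice the variance of the vector $\sqrt{p(Z)}$ under $\mathbb P_D$, which is at most $2\,\mathbb E_Dd_H^2(p(Z),\bar q_i)$. Sum over cells with weights $\mu(D)$. The uncovered set contributes at most $\varepsilon$ because $e_{k'}\le1$. Inequality (4) completes the proof. ∎

Since $d_H^2\le\mathrm{KL}$, this proves the first inequality of Theorem 3.2.

For Theorem 3.1, note that an optimal affine subspace for $\tau_j(z;J)$ can be chosen through a point of the convex hull of the rows. It is then within $\beta$ of every row, so

$$\tau_j(z)\le\tau_j(z;J)+\beta^2\sum_{y\notin J}p_y(z).$$

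Choosing the set $J$ that attains $e_j(z)$ gives $\mathcal S_j\le(\sigma^{-2}+\beta^2)\mathcal E_j$. The first inequality of Theorem 3.1 follows.

## D. From local low rank to small cross-entropy

Matching logits on the likely tokens is not enough, because an unlikely token may receive a large logit by accident. The construction below also controls the total probability of such tokens. Throughout, $\eta:=e^{-3L}$.

**Proposition D.1 (Encoder for a random readout).** *Assume (A1) and (A2). Let $1\le k\le n$, let $z\mapsto J(z)\subseteq[n]$ be Borel, and let $\Omega\in\mathbb R^{m\times k''}$ be standard Gaussian and independent of $Z$. Write*

$$\pi=\sum_{y\notin J(Z)}p_y(Z),\qquad\tau=\tau_k(Z;J(Z)).$$

*There is a measurable encoder $h_\Omega(z)$ such that, outside an event of probability at most $4\eta$, the distribution $q=\operatorname{softmax}(T\Omega h_\Omega(Z)+b)$ satisfies the following.*

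- *(a) If $J(Z)=[n]$, then $\mathrm{KL}(p(Z)\|q)\lesssim\varepsilon+K^2L\tau$.*
- *(b) $\mathrm{KL}\big(p(Z)\,\|\,(1-\varepsilon)q+\varepsilon/n\big)\lesssim\varepsilon+L\pi+K^2L\tau$.*
- *(c) If $\|TZ+b\|_\infty\le B$ almost surely, then $\mathrm{KL}(p(Z)\|q)\lesssim\varepsilon+(1+B)\pi+K^2L\tau$.*

*Proof.* **Step 1: typical contexts.** If $\dim S\le j$, integrating (A1) over $v\sim N(0,P_S/(2K^2))$ gives

$$\mathbb E\exp\big(\|P_SZ\|^2/(4K^2)\big)\le2^{1+j/2}.\tag{5}$$

Call $z$ *typical* if, for every $j\ge1$, every token $y_0$, and every subspace $S$ spanned by at most $j$ vectors $t_y-t_{y_0}$,

$$\|P_Sz\|^2\le24K^2jL.\tag{6}$$

For each $j$ there are at most $n^{j+1}\le e^{2jL}$ such subspaces. By Markov's inequality and $e^L\ge8$, the probability that $Z$ is not typical is at most

$$\sum_{j\ge1}2(\sqrt2e^{-4L})^j\le\eta.$$

In case (c), we also exclude from the typical set the null set on which the logit bound fails.

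**Step 2: a subspace for each context.** Fix a typical $z$, and take $y_0$ and $S=S_0$ from Lemma B.3 with $J=J(z)$. Set

$$\theta^2=48K^2L,\qquad a_y=P_{S^\perp}(t_y-t_{y_0}),\qquad d_y=\|a_y\|.$$

If some token has $|\langle a_y,z\rangle|>\theta d_y$, add $t_y-t_{y_0}$ to the spanning set of $S$ and recompute all $a_y$ and $d_y$. Each addition increases $\|P_Sz\|^2$ by more than $\theta^2$. After $i\geq1$ additions, (6) gives $48i<24(2k+i)$, so $i<2k$.

The process therefore ends with a subspace $S$ spanned by at most $4k$ differences. Distances only decrease during the process, so

$$|\langle a_y,z\rangle|\le\theta d_y\quad\text{for all }y,\qquad\sum_{y\in J}p_y(z)d_y^2\le4\tau_k(z;J).\tag{7}$$

Let $(y_0,S)$ be the first pair with these properties in a fixed ordering of the finitely many candidates. This choice is Borel in $z$.

**Step 3: labels and cells.** Call a token *far* if $\theta d_y>\frac14$, and *near* otherwise. Define

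$$\Phi(v)=\sum_{y\ {\rm far}}\exp\big(\langle t_y-t_{y_0},v\rangle+b_y-b_{y_0}\big).$$

Give $z$ a label with three entries:

1. the pair $(y_0,S)$;
2. a point within $\varepsilon/(4\beta)$ of $P_Sz$, taken from a fixed net of the ball of radius $K\sqrt{96kL}$ in $S$;
3. the integer $\lfloor\log\Phi(z)\rfloor$, omitted if no token is far.

The first entry has at most $n^{4k+1}$ values. Given the first, the second needs at most $(1+8K\beta\sqrt{96kL}/\varepsilon)^{4k}$ values. By (6) with $j=1$, we have $|\log\Phi(z)-\log\Phi(0)|\le\beta\theta$, so the third has at most $2\beta\theta+2$ values. Since $k\le n$, the number of labels is $e^{O(kL)}$.

Apply Lemma B.2 to the label classes, with tolerance $\eta$. Adding empty classes if necessary, we have $4k\le R\lesssim kL$. Apply Lemma B.4 to each cell $D$, with its subspace $S$ and with

$$\mathcal V=\{a_y:y\in[n]\}\cup\{t_y-t_{y_0}:y\in[n]\}.$$

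For large $c_0$, the width $k''$ is sufficient. Define $h_\Omega(z)=h_D$ on each cell where the conclusion of that lemma holds, and $h_\Omega(z)=0$ elsewhere. Atypical contexts, uncovered contexts and failed cells have joint probability at most $\eta+\eta+2\eta$.

**Step 4: the logit errors.** Let $z$ lie in a successful cell $D$. Write $v=\Omega h_D$, $p=p(z)$, and

$$\Delta_y=\langle t_y-t_{y_0},v-z\rangle,$$

so that $q_y\propto p_ye^{\Delta_y}$.

All points of $D$ share the second entry of the label, and $P_Sv=\mathbb E_DP_SZ$. Hence $\|P_S(v-z)\|\le\varepsilon/(2\beta)$. All points of $D$ satisfy the first part of (7), so (3) gives $|\langle a_y,v\rangle|\le\theta d_y$. Consequently,

$$|\Delta_y|\le\varepsilon/2+2\theta d_y.\tag{8}$$

By the second part of (3) and the third entry of the label,

$$\Phi(v)\le2\,\mathbb E_D\Phi(Z)\le2e\,\Phi(z).$$

Multiplying by $p_{y_0}$ and using (7) gives

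$$\sum_{y\ {\rm far}}p_ye^{\Delta_y}\le2e\sum_{y\ {\rm far}}p_y\le2e(\pi+64\theta^2\tau).\tag{9}$$

**Step 5: the loss.** Define

$$\Xi=\sum_{y\in J}p_y(e^{\Delta_y}-1-\Delta_y)+\sum_{y\notin J}p_ye^{\Delta_y}.$$

For near tokens, (8) gives $|\Delta_y|\le1$. Thus $e^{\Delta_y}\le e$ and

$$e^{\Delta_y}-1-\Delta_y\le\Delta_y^2\le\varepsilon+8\theta^2d_y^2.$$

For far tokens, (9) controls the exponential terms, while (8) gives $|\Delta_y|\le3\theta d_y\le12\theta^2d_y^2$. Together with (7), these estimates yield

$$\Xi\lesssim\varepsilon+\pi+K^2L\tau.$$

If $J=[n]$, then (1) gives $\mathrm{KL}(p\|q)\le\Xi$, which proves (a).

In case (c), the function $\langle t_y-t_{y_0},\cdot\rangle$ varies by at most $4B$ on $D$. By (3), $|\Delta_y|\le4B$. Inequality (1) then gives $\mathrm{KL}(p\|q)\le\Xi+4B\pi$.

For (b), let $\mathcal N=\sum_yp_ye^{\Delta_y}$. Bound the floored prediction below by $(1-\varepsilon)q_y$ on $J$ and by $\varepsilon/n$ outside $J$. Its divergence from $p$ is then at most

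$$2\varepsilon+(1-\pi)\log\mathcal N-\sum_{y\in J}p_y\Delta_y+\pi\log(n/\varepsilon).$$

Since $(1-\pi)\log\mathcal N\le\mathcal N-(1-\pi)$, this is at most $2\varepsilon+\Xi+L\pi$. ∎

**Completion of Theorems 3.1 and 3.2.** If $k>n$, then $T\Omega$ has the same range as $T$ almost surely, and the student can reproduce the teacher. Assume $k\le n$.

On the exceptional event, the student predicts $p(0)$. By the equality in (1), its loss there is at most $\max_{y,y'}\langle t_y-t_{y'},Z\rangle$, and a floor adds at most $2\varepsilon$. By (5) with $j=1$, this maximum has second moment $\lesssim n^2K^2\beta^2$. Cauchy–Schwarz bounds its contribution on any event of probability at most $4n\eta$ by a constant times

$$nK\beta\sqrt{n\eta}\le\varepsilon.\tag{10}$$

Now average over $(Z,\Omega)$. Part (a), with $J=[n]$, gives expected loss $\lesssim K^2L\mathcal S_k+\varepsilon$. With $J(z)$ the first minimizer in the definition of $e_k(z)$, parts (b) and (c) give the two upper bounds in Theorem 3.2. In each case, some realization of $\Omega$ does at least as well as the average. ∎

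**Proof of Corollary 3.4.** The floored upper bound was proved on average over $\Omega$. Apply it with $k'$ in place of $k$, and then use $\mathcal E_{k'}\lesssim\mathcal L_k+\varepsilon$. ∎

**Remark D.2 (Dictionary mismatch).** Let the true teacher $p_*$ be arbitrary, measure losses against $p_*$, and put $\delta=\mathbb E\,\mathrm{KL}(p_*(X)\|p(Z))$. Then

$$\mathcal E_{k'}\lesssim\mathcal L_k^{\rm fl}+\delta+\varepsilon,\qquad
\mathcal L_{k''}^{\rm fl}\lesssim L(\alpha^2L\mathcal E_k+\delta+\varepsilon).$$

The first bound follows from Proposition C.1 and the triangle inequality for $d_H$. For the second, use the same triangle inequality and the bound

$$\mathrm{KL}(p_*\|q)\le\Big(2+\log\max_y\frac{p_{*,y}}{q_y}\Big)d_H^2(p_*,q)$$

from [22], noting that the floored student above has $q_y\ge\varepsilon/n$.

## E. Priced width

This appendix proves Theorem 3.3. Condition (A2) holds because $P_SZ$ is a mixture of Gaussians with covariance $\sigma^2I$ on $S$.

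**Upper bound.** Set $\varepsilon=\lambda$ and

$$k(z)=1+\#\{i:\sigma^2s_i(T(z))^2>\lambda\}\le n.$$

Then $\mathbb E[\sigma^2\tau_{k(Z)}(Z)+\lambda k(Z)]\le\mathcal Q_\lambda+\lambda$.

Let $\Omega$ have $n$ columns. For each $k$ with $k''\le n$, apply Proposition D.1(a) to the first $k''$ columns, and use the resulting encoder on contexts with $k(z)=k$. If $k''>n$, reproduce the teacher exactly with all $n$ columns. In both cases, $\|h(z)\|_0\lesssim\alpha^2L^2k(z)$.

The exceptional events have total probability at most $4n\eta$, so (10) applies. Averaging over $\Omega$ gives

$$\mathcal P_\lambda\lesssim\lambda+\mathbb E\big[K^2L\tau_{k(Z)}(Z)+\alpha^2L^2\lambda k(Z)\big]\lesssim\alpha^2L^2(\mathcal Q_\lambda+\lambda).$$

**Lower bound.** Fix a student with loss $\ell$. Let $s=\lceil1/\lambda\rceil$, and draw $\mathbf Y=(Y_1,\dots,Y_s)$ independently from $p(Z)$. We bound the mutual information $I(Z;\mathbf Y)$ in two ways.

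The inverse logarithmic Sobolev inequality [20] states that a smooth log-concave probability density $e^{-V}$ on $\mathbb R^m$, with differential entropy $\mathsf h$, satisfies

$$\int\log\det(\nabla^2V)\,e^{-V}\le m\log(2\pi e)-2\mathsf h.$$

Given $(U,\mathbf Y)$, the vector $\xi$ has such a density, with

$$\nabla^2V=I+s\sigma^2T(U+\sigma\xi)^\top T(U+\sigma\xi).$$

Average over $(U,\mathbf Y)$ and use $\log(1+u)\ge\frac12\min\{u,1\}$ for $u\ge0$. This gives

$$\frac{\mathcal Q_\lambda}{2\lambda}\le\mathbb E\log\det\big(I+s\sigma^2T(Z)^\top T(Z)\big)\le2I(\xi;\mathbf Y\mid U)\le2I(Z;\mathbf Y).\tag{11}$$

For the other bound, apply Lemma B.1 with $Q=ns$ to each possible support of $h$. A support of size $j$ produces at most $(n^2s+1)^{j+1}$ rounded vectors. To each one associate the distribution $\tilde q_y\propto\lfloor Qq_y\rfloor+1$. Every output $q$ with that rounded vector satisfies $q_y\le(1+1/s)\tilde q_y$, and hence $q^{\otimes s}\le e\,\tilde q^{\otimes s}$.

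Define a distribution $\Pi$ on $[n]^s$ as follows. Choose $j$ uniformly from $\{0,\dots,n\}$, then a support of size $j$ uniformly, then one of its rounded vectors uniformly. Finally, sample from $\tilde q^{\otimes s}$. For every context $x$ and every $\mathbf y\in[n]^s$,

$$\log\frac{q(x)^{\otimes s}(\mathbf y)}{\Pi(\mathbf y)}\lesssim(\|h(x)\|_0+1)L.$$

Therefore

$$I(Z;\mathbf Y)\le\mathbb E\,\mathrm{KL}(p(Z)^{\otimes s}\|\Pi)\lesssim s\ell+L(\mathbb E\|h(X)\|_0+1).$$

Combine this with (11), use $s\lambda\le2$, and take the infimum over students. We obtain $\mathcal Q_\lambda\lesssim L(\mathcal P_\lambda+\lambda)$. ∎

## F. The optimal bounded-logit constant

**Proof of Theorem 4.1.** Let $u,v\in[-B,B]^n$ both sum to zero. Put $\Delta=v-u$ and $\mathcal Z=\sum_ye^{u_y}$. For real $a,a'$, define

$$D(a,a')=e^a-e^{a'}-e^{a'}(a-a')=\int_{a'}^a(a-t)e^t\,dt.$$

Minimizing over a scalar shift $c$ gives

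$$\mathrm{KL}(\operatorname{softmax}u\|\operatorname{softmax}v)=\frac1{\mathcal Z}\min_c\sum_yD(v_y-c,u_y),$$

with the minimum attained at $e^c=\mathcal Z^{-1}\sum_ye^{v_y}$. The choice $c=0$ bounds the right side by $e^B\|\Delta\|^2/(2\mathcal Z)$.

For the lower bound, discard the part of the integral below $-B$. For $a'\ge-B$ and every $a$, this gives

$$D(a,a')\ge\frac{e^{-B}}2\big[(a-a')^2-(-B-a)_+^2\big].$$

When $a=v_y-c$, the subtracted term is at most $c^2$. Since $\sum_y\Delta_y=0$,

$$\sum_yD(v_y-c,u_y)\ge\frac{e^{-B}}2\Big[\sum_y(\Delta_y-c)^2-nc^2\Big]=\frac{e^{-B}}2\|\Delta\|^2.$$

Take $u=\eta_*(X)$ and $v=M\phi(X)$, and average. The Pythagorean theorem for the weight $w$ gives $\mathbb E[w\|\eta_*-M\phi\|^2]=\mathcal F(M)$. This proves the comparison.

For the converse, take two equally likely contexts $x\in\{1,2\}$ with $\phi(x)=e_x$. Let the teacher logits be $B'(1,1,-1,-1)$ in the first context and its negative in the second. Put $u_1=(1,-1,0,0)^\top$ and $u_2=(0,0,1,-1)^\top$.

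For small $t$, the matrix $M=C+tu_ie_x^\top$ is admissible. Its excess risk is $\frac12t^2p_{ix}+o(t^2)$, where $p_{ix}$ is the common probability of the two tokens in pair $i$ at context $x$. Its surrogate value is $t^2\|A_1u_i\|^2\|A_2^\top e_x\|^2$, a product of a function of $i$ and a function of $x$. A comparison with distortion $\kappa$ therefore forces

$$\kappa^2\ge\frac{p_{11}p_{22}}{p_{12}p_{21}}=e^{4B'}.\qquad∎$$

**Remark F.1 (Comparison with $\kappa_B$).** The constant $\kappa_B$ of [1] is the ratio of the largest to the smallest softmax Hessian eigenvalue on the zero-sum subspace, over all zero-sum logits bounded by $B$. Two tokens of equal probability $p$ produce an eigenvalue $p$.

Logits with two entries $B$ and all others $-2B/(n-2)$ thus give an eigenvalue $(1+o(1))e^B/n$ as $n\to\infty$. Logits split evenly between $\pm B$ give an eigenvalue $(1+o(1))e^{-B}/(n\cosh B)$. Hence $\kappa_B\ge(1-o(1))e^{2B}\cosh B$.

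## G. Separation and sharpness examples

**Proof of Proposition 4.2.** Here $K=\sigma=1$ and $\beta^2=2n^6$. Suppose that at least $k+2$ logits are within $n$ of the maximum. Then some coordinate of $Z$ has $k+1$ other coordinates within $n^{-2}$ of it. By independence and a union bound, this has probability at most

$$n\cdot n^{k+1}\cdot n^{-2(k+1)}=n^{-k}.$$

Otherwise, the affine span of the $k+1$ most likely rows misses probability at most $ne^{-n}$. Therefore

$$\mathcal S_k\le2n^6(n^{-k}+ne^{-n}).$$

Take $k=\lceil\log n\rceil+7$ and $\varepsilon=n^{-\log n}$. Then $L\lesssim\log^2n$, and Theorem 3.1 gives the first claim.

A linear encoder of width at most $n/2$ is a function of $P_SZ$ for a subspace with $\dim S\le n/2$. Let $Y\sim p(Z)$ and $\mu_y=\mathbb E[Z\mid Y=y]$. The loss is at least

$$I(Y;Z\mid P_SZ)\ge I(Y;P_{S^\perp}Z)\ge\tfrac12\mathbb E\|P_{S^\perp}\mu_Y\|^2.$$

The first step uses independence of the two projections. The second uses that the divergence of a law from the standard Gaussian is at least half its squared mean.

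By symmetry, $Y$ is uniform and $\mu_y=\frac{n}{n-1}\,\mathbb E[Z_Y]\,(e_y-\mathbf 1/n)$. It follows that

$$\mathbb E\|P_{S^\perp}\mu_Y\|^2\ge\frac{n(n/2-1)}{(n-1)^2}(\mathbb EZ_Y)^2.$$

Finally, $\mathbb EZ_Y\ge\mathbb E\max_yZ_y-n^{-3}\log n=(1-o(1))\sqrt{2\log n}$. ∎

**Proof of Proposition 4.3.** For (a), let $Z$ be uniform on $[-\sqrt3,\sqrt3]^n$, and take $T=\gamma I_n$ and $b=0$. Every token has probability at most $p_{\max}=e^{2\sqrt3\gamma}/n$. The matrix $H(z)$ has trace at least $1-p_{\max}$ and operator norm at most $p_{\max}$. Thus

$$\mathcal S_j\ge\gamma^2\big(1-(j+1)p_{\max}\big)\ge\gamma^2/2$$

for $j\le\sqrt n$ and large $n$.

The uniform prediction has loss at most $\sqrt3\gamma-\mathbb E\log(n^{-1}\sum_ye^{\gamma Z_y})$. By the law of large numbers and bounded convergence, this tends to

$$\log\frac{2\sqrt3\gamma}{1-e^{-2\sqrt3\gamma}}<\log(4\gamma).$$

For (b), let $\zeta_0,\dots,\zeta_d$ be independent uniform signs. Define

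$$Z_0=\zeta_0,\qquad Z_i=\sqrt2\,\mathbf 1\{\zeta_0=-1\}\,\zeta_i\quad(1\le i\le d).$$

This vector is whitened and satisfies (A1) with $K=\sqrt2$. Use two groups of $d$ tokens. Token $i$ in the first group has logit $BZ_0+Z_i$, and every token in the second has logit $-BZ_0$.

The width-one student with logits $\pm BZ_0$ is exact when $\zeta_0=1$. When $\zeta_0=-1$, its logit errors are at most $\sqrt2$ and are confined to tokens of total probability $O(e^{-2B})$. By (1), $\mathcal L_1\lesssim e^{-2B}$.

When $\zeta_0=1$, the first group carries probability at least $\frac12$, spread uniformly over the rows $(B,e_i)$. The covariance of these $d$ rows has $d-1$ eigenvalues equal to $1/d$. Hence $\tau_j(Z)\ge(d-1-j)/(2d)$ with probability $\frac12$, and $\mathcal S_j\ge\frac18$ for $j\le d/2-1$. ∎
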